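# Function-Free Herbrand Formulae Are Complete for Logarithmic Space

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lampert decides Herbrand formulae of pure first-order logic without general unification, which is P-complete. This paper determines how much can be gained by avoiding it. Satisfiability of function-free Herbrand formulae with ordinary prefixes, with or without identity, is complete for deterministic logarithmic space (L). Unless L = P, this corrects a statement in the literature that the problem is P-complete.

Without identity and function symbols, the result extends to a trichotomy that also covers branching prefixes. For every class of prefixes closed under renaming and deleting variables, satisfiability is in AC⁰, L-complete or P-complete. It is P-complete if the class allows arbitrarily many independent rows $\forall x\forall x'\exists y$. With at most $k$ such rows, space $O((k+1)\log n)$ suffices, even if constants and unary function symbols are admitted. Finally, satisfiability is NP-complete for inputs that are promised to be convertible into disjunctions of Herbrand formulae by the equivalence rules of Lampert's calculus.

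## 1. Introduction

**Definition 1.1.** A *Herbrand formula* is a sentence that consists of a quantifier prefix followed by a conjunction of literals. It is *function-free* if it contains neither function symbols nor constants. Identity is excluded unless it is mentioned.

The standard way to decide such a formula is to skolemize it and to look for two opposite literals with unifiable atoms; cf. Börger et al. (2001), section 8.2.2. This takes polynomial time, and unification is P-complete; cf. Dwork et al. (1984). The function-free problem has been taken to be equally hard. Jaakkola & Kuusisto (2020), Lemma 9.2, state that it is P-complete, and they attribute its hardness without identity to Theorem 8.2.6 of Börger et al.

Lampert (2017) decides the function-free problem by moving quantifiers instead of skolemizing; for unification under quantifiers, cf. also Miller (1992). His procedure applies to disjunctions of $\wedge$-NNFs. These are function-free sentences in negation normal form (NNF) in which $\vee$ does not occur. He gives no complexity bound. I will prove that the following is the limit of any improvement of his procedure.

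**Theorem 1.2.** *For ordinary first-order quantifiers, satisfiability is L-complete for each of the following classes:*

1. *function-free Herbrand formulae;*
2. *function-free Herbrand formulae with identity;*
3. *disjunctions of $\wedge$-NNFs.*

*Two literals and the prefix $\exists\exists\forall^*$ suffice for the lower bound.*

Thus, none of these problems is P-complete unless L = P.

I will also locate the source of P-hardness. Skolem terms of large arity do not cause it, and neither do arbitrarily many independent rows $\forall x\exists y$. It is caused by independent rows $\forall x\forall x'\exists y$ or by a function symbol of arity at least 2. Theorem 8.1 classifies all prefix classes accordingly.

My starting point is section 13 of Lampert (2017). It observes that, for two literals, only two configurations of quantifiers can obstruct a substitution. With branching prefixes or unary function symbols, minimal obstructions can be arbitrarily long. I will show that they still have short descriptions. The closest earlier upper bound that I know of is the NC algorithm for unification with unary symbols by Auger & Krishnamoorthy (1985).

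I use the theorem of Reingold (2008) that it can be decided in L whether two given vertices of an undirected graph are connected. This problem is also L-hard under first-order reductions; cf. Immerman (1987). L-hardness refers to these reductions throughout, and P- and NP-hardness refer to logspace reductions. Where AC⁰ or first-order reductions are concerned, a formula is coded by tables that give its prefix and the sign, predicate letter and $j$-th argument of each literal. Restrictions on the input are understood as promises, and $n$ is the length of the input.

Sections 2 and 3 introduce prefixes and unification. Sections 4 to 6 establish the upper bound, and section 7 proves the lower bounds. Section 8 contains the classification. Section 9 treats the formulae to which Lampert's procedure applies after equivalence transformations, and section 10 names what remains open.

## 2. Prefixes and Their Width

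I admit branching prefixes in the sense of Henkin (1961).

**Definition 2.1.** A *prefix* consists of a finite set $X$ of universal variables, a finite set $Y$ of existential variables, and a set $D(y)\subseteq X$ for each $y\in Y$. For $W\subseteq Y$, let $D(W)=\bigcup_{y\in W}D(y)$.

A formula with this prefix is *satisfiable* iff its Skolem form is. In the Skolem form, each $y$ is a new function symbol applied to the members of $D(y)$ in a fixed order.

In an *ordinary* prefix, $D(y)$ consists of the universal variables quantified to the left of $y$.

**Definition 2.2.** One prefix *contains* another if the second arises from the first by deleting and renaming variables. A *prefix class* is a set of prefixes closed under these operations.

The prefix $H_k$ consists of $k$ independent rows $\forall x_j\forall x_j'\exists y_j$; that is, $D(y_j)=\{x_j,x_j'\}$, and all $3k$ variables are distinct. The *width* of a prefix is the largest $k\ge 0$ such that it contains $H_k$.

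**Example 2.3.** An ordinary prefix has width at most 1, because its sets $D(y)$ are nested. Any number of independent rows $\forall x_j\exists y_j$ form a prefix of width 0. If $D(y_j)=X\setminus\{x_j\}$ for all $j$, the width is at most 1.

The upper bound uses the width only through the following fact.

**Lemma 2.4.** *In a prefix of width $k$, every $V\subseteq Y$ has a subset $W$ such that $|W|\le k$ and $|D(y)\setminus D(W)|\le 1$ for all $y\in V$.*

*Proof.* Choose $W\subseteq V$ so as to maximize $2|D(W)|-3|W|$. If some $y\in V$ had two variables outside $D(W)$, adding it to $W$ would increase this number.

Each $w\in W$ has at least two variables in $D(w)\setminus D(W\setminus\{w\})$, since otherwise removing $w$ would increase the number. The members of $W$, each with two such variables, form a copy of $H_{|W|}$. Hence $|W|\le k$. ∎

## 3. Unification

I treat constants as existential variables $y$ with $D(y)=\emptyset$. This changes neither satisfiability nor the width.

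The Skolem form of a Herbrand formula is a set of unit clauses. By Herbrand's theorem, it is contradictory iff it contains two opposite literals whose atoms are unifiable after their variables have been renamed apart. Fix two literals $Fs_1\dots s_r$ and $\neg Ft_1\dots t_r$ of the formula.

**Definition 3.1.** For every variable $a$ of the prefix and every subterm $a$ of the two literals, there are two *nodes*: $a^1$ on *side* 1 and $a^2$ on side 2.

- For $x\in X$, the node $x^i$ has no head and no children.
- For $y\in Y$, the node $y^i$ has the *head* $y$ and the *children* $x^i$ with $x\in D(y)$.
- The node $f(a_1,\dots,a_l)^i$ has the head $f$ and the children $a_1^i,\dots,a_l^i$.

Let $N=O(n)$ be the number of nodes, and let $E=\{(s_j^1,t_j^2):1\le j\le r\}$.

Each node denotes a term in the variables $x^1,x^2$ ($x\in X$). The formula is contradictory iff $E$ is unifiable for some choice of the two literals.

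**Definition 3.2.** A *cycle* of an equivalence relation $\sim$ on the nodes is a sequence $a_1,c_1,\dots,a_p,c_p$ with $p\ge1$ in which $c_j$ is a child of $a_j$ and $c_j\sim a_{j+1}$. Indices are taken modulo the *length* $p$. The relation $\sim$ is *valid* if the following conditions hold:

- **V1.** Equivalent nodes that both have a head have the same head.
- **V2.** Corresponding children of equivalent nodes with the same head are equivalent.
- **V3.** There is no cycle.

The next lemma is standard; cf. Paterson & Wegman (1978).

**Lemma 3.3.** *A set of pairs of nodes is unifiable iff it is contained in a valid relation.*

*Proof.* Given a unifier, relate two nodes if it makes their terms identical. V1 and V2 are clear. V3 holds because a child receives a shorter term than its parent.

Conversely, let $\sim$ be valid. Assign a new variable to each class without a head. To each other class, assign its head applied to the terms of the classes of its children. This is unambiguous by V1 and V2, and the recursion terminates by V3. Substitute for each $x^i$ the term of its class. Then every node denotes the term of its class, so equivalent nodes are unified. ∎

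In sections 4 to 6, all function symbols of the input are unary, and $k$ is the width of its prefix.

## 4. Candidate Relations

A relation on the nodes is too large to be stored. I therefore define a family of relations that can be recomputed from $k$ variables each.

**Definition 4.1.** Let $W\subseteq Y$. The *base pairs* are the members of $E$ and the pairs $(x^1,x^2)$ with $x\in D(W)$. The partial function $\delta$ on the nodes is given by

$$\delta(f(a)^i)=a^i,\qquad \delta(y^i)=x^i\ \text{ if } D(y)\setminus D(W)=\{x\}.$$

The *candidate relation* $\approx_W$ is the least equivalence relation that contains the base pairs and in which $a\approx_W b$ implies $\delta(a)\approx_W\delta(b)$ whenever both values are defined.

**Theorem 4.2.** *$E$ is unifiable iff $\approx_W$ is valid for some $W$ with $|W|\le k$.*

*Proof.* The direction from right to left follows from Lemma 3.3.

For the converse, let $\sim$ be a valid relation containing $E$. Apply Lemma 2.4 to $V=\{y:y^1\sim y^2\}$ to obtain $W$. By V2, $\sim$ contains all base pairs. Suppose that $a\sim b$ and that $\delta(a)$ and $\delta(b)$ are defined. By V1, $a$ and $b$ have the same head, so $\delta(a)$ and $\delta(b)$ are corresponding children. By V2, they are equivalent. Consequently, $\approx_W$ is contained in $\sim$ and inherits V1 and V3.

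It remains to check V2 for $\approx_W$. For a head $f$, it is part of the definition. If $y^1\approx_W y^2$, then $y\in V$. Thus, at most one $x\in D(y)$ lies outside $D(W)$. For this $x$, the pair $(x^1,x^2)$ is $(\delta(y^1),\delta(y^2))$. All other pairs of corresponding children are base pairs. ∎

**Example 4.3.** The following formula from section 9 of Lampert (2017) has width 0:

$$\exists y_1\exists y_2\forall x\exists y_3\,(Fy_1xy_3\wedge\neg Fxy_2y_3).$$

The only candidate is $\approx_\emptyset$. From $y_3^1\approx_\emptyset y_3^2$, the function $\delta$ yields $x^1\approx_\emptyset x^2$. It follows that $y_1^1\approx_\emptyset y_2^2$, which violates V1. The formula is therefore satisfiable.

**Theorem 4.4.** *Given the formula, the two literals, $W$ and two nodes $a,b$, one can decide in space $O(\log n)$ whether $a\approx_W b$.*

*Proof.* Let $B_h$ be the undirected graph whose vertices are the pairs $(a,j)$ of a node $a$ and a level $0\le j\le h$. It has the following edges:

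- from $(a,j)$ to $(b,j)$, for each base pair $(a,b)$ and each $j\le h$;
- from $(a,j+1)$ to $(\delta(a),j)$, whenever $\delta(a)$ is defined and $j<h$.

Write $a\,R_h\,b$ if $(a,0)$ and $(b,0)$ are connected in $B_h$. Then $R_0$ is the equivalence relation generated by the base pairs.

The levels $1,\dots,h+1$ of $B_{h+1}$ form a copy of $B_h$. A path between two vertices of level 0 therefore consists of base edges and of excursions

$$(\delta(a),0),\ (a,1),\ \dots,\ (b,1),\ (\delta(b),0)\qquad\text{with } a\,R_h\,b.$$

Hence, $R_{h+1}$ is generated by the base pairs and the pairs $(\delta(a),\delta(b))$ with $a\,R_h\,b$. The relations $R_0\subseteq R_1\subseteq\dots$ are thus the stages of the inductive definition of $\approx_W$. Every proper increase reduces the number of classes, so $R_N$ equals $\approx_W$.

The graph $B_N$ has $N(N+1)$ vertices, and adjacency can be tested in space $O(\log n)$. Apply Reingold's algorithm to it. ∎

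## 5. Cycles

Condition V3 asks whether a directed graph is acyclic. For arbitrary graphs, this problem is NL-complete. A second application of Lemma 2.4 will show that only $2k$ choices are needed to follow a shortest cycle.

**Lemma 5.1.** *Let $a_1,c_1,\dots,a_p,c_p$ be shortest among the cycles whose nodes $a_j$ lie in a given set. Then $c_j$ is a child of $a_l$ only if $l=j$.*

*Proof.* Otherwise, the part of the cycle from $a_{j+1}$ to $a_l$, followed by $c_j$, is a shorter cycle. ∎

For a function-free formula with an ordinary prefix, the sets of children on each side are nested. A shortest cycle then has at most one node $a_j$ on each side. The resulting lengths 1 and 2 correspond to Lampert's two obstructions.

For the general case, fix an equivalence relation $\sim$ that satisfies V1 and V2.

**Definition 5.2.** If the class of a node $c$ contains nodes with a head, let $\pi(c)$ be the first of them in a fixed order of the nodes.

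A *guide* consists of two sets $W_1,W_2\subseteq Y$ of size at most $k$ and of a child $\gamma(y^i)$ of $y^i$ for each $y\in W_i$ ($i=1,2$). Extend $\gamma$ by

$$\gamma(f(a)^i)=a^i,\qquad \gamma(y^i)=x^i\ \text{ if } D(y)\setminus D(W_i)=\{x\}.$$

The *successor function* of the guide is the partial function $a\mapsto\pi(\gamma(a))$.

**Theorem 5.3.** *The relation $\sim$ has a cycle iff the successor function of some guide can be applied $N$ times in succession to some node.*

*Proof.* If it can, some node is visited twice. Since $\gamma(a)$ is always a child of $a$, this yields a cycle.

Conversely, suppose that there is a cycle. By V1 and V2, one can replace each $a_j$ with $\pi(a_j)$ and each $c_j$ with the corresponding child. Choose a shortest cycle among those with $a_j=\pi(a_j)$ for all $j$. Then $a_{j+1}=\pi(c_j)$, and the $a_j$ are distinct by Lemma 5.1.

Let $V_i$ be the set of all $y\in Y$ such that $y^i$ is one of the $a_j$. Obtain $W_i\subseteq V_i$ from Lemma 2.4. If $a_j=y^i$ with $y\in W_i$, put $\gamma(a_j)=c_j$. This defines a guide.

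I claim that $\gamma(a_j)=c_j$ also holds for all other $j$. If $a_j$ has a head $f$, it has only one child. Otherwise, $a_j=y^i$ and $c_j=x^i$, where $y\in V_i\setminus W_i$ and $x\in D(y)$. By Lemma 5.1, $x\notin D(W_i)$. By the choice of $W_i$, this forces $D(y)\setminus D(W_i)=\{x\}$, as claimed.

The successor function therefore runs around the cycle indefinitely. ∎

## 6. The Decision Procedure

**Algorithm 6.1.**

1. Find the width $k$ by testing, for $j=1,2,\dots$, whether the prefix contains $H_j$. Stop at the first failure.
2. For each pair of opposite literals with the same predicate letter and each $W\subseteq Y$ with $|W|\le k$, do the following.
   - (a) Test V1 and V2 for $\approx_W$.
   - (b) If both hold, test V3 by running through all guides and all starting nodes.
   - (c) If all three conditions hold, return "contradictory".
3. Return "satisfiable".

**Theorem 6.2.** *Algorithm 6.1 decides the satisfiability of identity-free Herbrand formulae with function symbols of arity at most 1. On prefixes of width $k$, it needs deterministic space $O((k+1)\log n)$.*

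*Proof.* Correctness follows from Theorems 4.2 and 5.3. A node is represented by a side and a pointer into the input. Step 1 stores at most $3(k+1)$ variables. Step 2 stores $W$, a guide and a bounded number of further pointers and counters. Every question about $\approx_W$ is answered anew by Theorem 4.4, and $\pi$ is computed by running through the nodes. ∎

*Proof of the upper bounds in Theorem 1.2.* Class 1 is covered by Theorem 6.2, since $k\le1$.

For class 3, treat the disjuncts separately. Name each variable after the position of the quantifier that binds it. Then list all quantifiers from left to right, followed by the conjunction of all literals. This gives an equivalent Herbrand formula. It can be produced in logarithmic space, because scopes are found by counting brackets.

For class 2, I eliminate identity, as Jaakkola & Kuusisto (2020) do in polynomial time. The unnegated equations form a graph on the variables. Call the first quantified variable of each component its *leader*. Leaders can be found by Reingold's algorithm.

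If some universal variable is not a leader, the formula is false in every structure with at least two elements. It is then satisfiable iff it contains no inequation and no predicate letter with both signs.

Otherwise, replace every variable with its leader and delete the equations. This preserves equivalence. Next, replace each $u\neq v$ with $\neg Guv$ for a new letter $G$, and add the conjunct $\forall z\,Gzz$. Every model of the new formula satisfies the old one. Every model of the old formula satisfies the new one if $G$ is read as identity. The new formula belongs to class 3. ∎

## 7. Lower Bounds

A formula with the matrix $Fs_1\dots s_r\wedge\neg Ft_1\dots t_r$ is specified by its prefix and its list of *positions* $(s_j,t_j)$.

**Theorem 7.1.** *Satisfiability of function-free Herbrand formulae with two literals is L-hard for the prefixes $\exists\exists\forall^*$, and also for the prefixes $\forall\exists\forall^*$.*

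*Proof.* Take an undirected graph on $\{1,\dots,q\}$ with two distinguished vertices $s$ and $t$. Use the prefix $\exists y\exists y'\forall x_1\dots\forall x_q$ and the positions $(y,x_s)$ and $(y',x_t)$. For each ordered pair $(u,v)$ of vertices, including those with $u=v$, add the position $(x_u,x_v)$ if $u$ and $v$ are adjacent and the position $(x_u,x_u)$ otherwise. This is a first-order reduction.

If $s$ and $t$ are connected, every equivalence relation containing $E$ relates $y^1$ to $y'^1$ and violates V1. If they are not connected, substitute $y$ for both copies of $x_v$ whenever $v$ is in the component of $s$, and substitute $y'$ for the copies of all other $x_v$. This unifies $E$. Thus, the formula is satisfiable iff $s$ and $t$ are connected.

For the prefix $\forall x\exists y\forall x_1\dots\forall x_q$, write $x$ in place of $y'$. A connection now relates $y^1$ to its child $x^1$ and violates V3. If there is no connection, use the terms $y(x^1)$ and $x^1$ in the unifier. ∎

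This completes the proof of Theorem 1.2. Since parity is not in AC⁰ (Furst et al. 1984), it also follows unconditionally that no first-order condition on the tables of a formula decides its refutability.

The next proof adapts the simulation of circuits by Dwork et al. (1984) to Skolem terms.

**Theorem 7.2.** *Satisfiability of Herbrand formulae with two literals is P-hard in each of the following cases:*

1. *The formulae are function-free, and their prefixes range over a prefix class that includes every $H_k$.*
2. *The prefixes are $\forall^*$, and one fixed function symbol of arity at least 2 is admitted.*

*Proof.* It is P-complete to evaluate a circuit that consists of constant gates and binary AND and OR gates, even if each gate feeds at most two inputs and the output gate feeds none; cf. Goldschlager (1977) and Greenlaw et al. (1995).

For each gate $g$, take a row $\forall x_g\forall x_g'\exists y_g$. Call $x_g$ and $x_g'$ the *wires leaving* $g$. Assign to each input of each gate a separate wire leaving the gate that feeds this input. Let $w$ be a wire leaving the output gate, and add one more row $\forall x_*\forall x_*'\exists y_*$.

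Let $E_0$ consist of the equations $w^1=y_*^1$ and $w^2=x_*^1$ together with the following ones:

| Gate $g$ | Equations |
|---|---|
| constant 0 | none |
| constant 1 | $y_g^1=y_g^2$ |
| AND with input wires $u,v$ | $y_g^1=u^1,\quad u^2=v^1,\quad v^2=y_g^2$ |
| OR with input wires $u,v$ | $y_g^1=u^1=v^1,\quad y_g^2=u^2=v^2$ |

Suppose that the output is 1 and that $\sim$ is a valid relation containing $E_0$. By induction along the circuit, each gate $g$ of value 1 satisfies $y_g^1\sim y_g^2$, and by V2 each wire $u$ leaving it satisfies $u^1\sim u^2$. Hence $y_*^1\sim w^1\sim w^2\sim x_*^1$, which violates V3. So $E_0$ is not unifiable.

Suppose that the output is 0. Let $\sim$ be generated by $E_0$ and by the pairs $(u^1,u^2)$ for all wires $u$ leaving gates of value 1. The *zone* of $g$ consists of $y_g^1$, $y_g^2$ and the nodes of the input wires of $g$. The zones are disjoint, and each generating pair lies within one zone or outside all zones. The sets $\{w^1,y_*^1\}$ and $\{w^2,x_*^1\}$ are two separate classes.

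No class contains two different heads, so V1 holds. By the table, $y_g^1\sim y_g^2$ only if $g$ has value 1, so V2 holds. A child of $y_g^i$ can be equivalent to a node with a head only if that node belongs to a later gate or is $y_*^1$. No child of $y_*^i$ is equivalent to a node with a head. Thus, V3 holds, and $E_0$ is unifiable.

It remains to express $E_0$ by positions, using a new universal variable $z$ for each equation within one side:

- $a^1=b^2$ becomes $(a,b)$;
- $a^1=b^1$ becomes $(a,z),(b,z)$;
- $a^2=b^2$ becomes $(z,a),(z,b)$.

The variables $z$ belong to no set $D(y)$. The resulting $E$ is unifiable iff $E_0$ is, so the formula is satisfiable iff the output is 1. Its prefix is contained in some $H_k$, because each $z$ can be obtained from a further row by deletion. This proves case 1.

For case 2, delete the existential quantifiers. Write $f(x_g,x_g',\dots,x_g')$ in place of each $y_g$, including $y_*$. The same argument applies. ∎

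## 8. Classification of Prefix Classes

**Theorem 8.1.** *Let $\mathcal P$ be a prefix class. Satisfiability of function-free, identity-free Herbrand formulae with prefixes in $\mathcal P$ is*

1. *P-complete if $\mathcal P$ includes every $H_k$;*
2. *L-complete if $\mathcal P$ omits some $H_k$ but includes all of $\exists\exists\forall^*$ or all of $\forall\exists\forall^*$;*
3. *first-order definable, and hence in AC⁰, in all remaining cases.*

*Proof.* The problem is always in P, because unification is; cf. Paterson & Wegman (1978). Case 1 therefore follows from Theorem 7.2. In case 2, the width is bounded, so Theorems 6.2 and 7.1 apply.

In case 3, $\mathcal P$ omits both $\exists\exists\forall^m$ and $\forall\exists\forall^m$ for some $m\ge1$. Call $y\in Y$ *large* if $|X\setminus D(y)|<m$. If $y$ is not large, then $D(y)=\emptyset$, since otherwise the prefix would contain $\forall\exists\forall^m$. There is at most one such $y$, since otherwise the prefix would contain $\exists\exists\forall^m$.

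For $W\subseteq Y$, let $\equiv_W$ be connectedness in the graph of base pairs. I claim that $E$ is unifiable iff, for some $W$ with $|W|\le m$, the relation $\equiv_W$ satisfies V1, V3 and the following condition:

- **V2′.** If $y^1\equiv_W y^2$, then $D(y)\subseteq D(W)$.

These conditions are sufficient because V2′ implies V2. For necessity, let $\sim$ be a valid relation containing $E$, and let $V=\{y:y^1\sim y^2\}$. Every nonempty $D(y)$ misses fewer than $m$ variables. Thus, $D(V)=D(W)$ for some $W\subseteq V$ with $|W|\le m$. The relation $\equiv_W$ is then contained in $\sim$, and all three conditions follow.

Suppose that V1 and V3 hold and that $y$ is large. On side $i$, the component of $y^i$ contains only $y^i$ and nodes $x^i$ with $x\in X\setminus D(y)$. These are at most $m$ nodes. Every edge joins the two sides, so no node has distance $2m$ from $y^i$. This first-order condition can therefore be added to the criterion. Once it holds, connectedness to $y^i$ means distance less than $2m$, which is first-order definable.

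A violation of V1 or V2′ concerns only the component of a large variable. In a cycle, all nodes $a_j$ belong to large variables, because they have children. By Lemma 5.1, the nodes $c_j$ of a shortest cycle are distinct, and none is a child of another $a_l$. Hence, a shortest cycle has at most $m$ nodes $a_j$ on each side, and only cycles of length at most $2m$ need to be excluded.

The whole criterion, including the choice of the two literals and of $W$, is thus first-order. ∎

## 9. Convertible Formulae

Lampert also applies his procedure to sentences that contain $\vee$, after moving $\vee$ out of the scopes of the quantifiers. This section shows that the conversion need not be carried out.

**Definition 9.1.** A function-free NNF sentence is *convertible* if it can be turned into a disjunction of $\wedge$-NNFs by the following equivalences, applied at any depth:

- the associative, commutative and distributive laws, and $A\dashv\vdash A\wedge A$;
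- the renaming of bound variables and the permutation of adjacent quantifiers of the same kind;
- the laws that move a quantifier past a conjunct or disjunct in which its variable is not free;
- the distribution of $\forall$ over $\wedge$ and of $\exists$ over $\vee$.

A *selection* of an NNF arises by replacing every disjunction with one of its disjuncts.

The following proof uses a term model with infinitely many constants, as Chen et al. (2015) do for positive sentences without $\vee$.

**Theorem 9.2.** *A convertible sentence is satisfiable iff one of its selections is. Satisfiability of convertible sentences is NP-complete.*

*Proof.* Every selection of a sentence $\phi$ implies $\phi$. For the converse, consider *double structures*, which interpret $F$ and $\neg F$ by two unrelated relations $F^+$ and $F^-$. The rules of Definition 9.1 do not mention negation, so they hold in double structures.

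Let $\phi$ be convertible and satisfiable, and let $\psi$ be a satisfiable disjunct of its converted form. Let $T$ consist of all closed terms over the Skolem functions of $\psi$ and infinitely many new constants. Let $F^+$ and $F^-$ consist of the instances of the skolemized unnegated and negated $F$-literals of $\psi$. Then $\psi$, and hence $\phi$, is true in the double structure $T$. Since $\psi$ is satisfiable, $F^+$ and $F^-$ are disjoint.

I show by induction that if an NNF $\chi(\bar t)$ is true in $T$, then so is one of its selections. This is immediate for literals, $\wedge$, $\vee$ and $\exists$.

Let $\forall x\,\chi(\bar t,x)$ be true. Choose one of the new constants, $c$, that does not occur in $\bar t$. By the induction hypothesis, some selection $\chi'(\bar t,c)$ is true. Given $s\in T$, fix the new constants in $\bar t$, send $c$ to $s$, and map the remaining new constants onto all new constants. This extends to a surjective map $T\to T$ that commutes with the Skolem functions and so preserves every $F^+$ and $F^-$. Such a map preserves the truth of all NNFs. Hence, $\chi'(\bar t,s)$ is true for every $s$, which completes the induction.

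Thus, some selection of $\phi$ is true in $T$. It remains true when each $F^-$ is enlarged to the complement of $F^+$, so it is satisfiable.

Membership in NP follows by guessing a selection and applying Theorem 1.2. For hardness, take a propositional CNF, replace each letter $p_j$ with $F_jy$, and prefix $\exists y$. The result is convertible, and it is satisfiable iff the CNF is. ∎

## 10. Outlook

Theorem 8.1 settles the complexity for every fixed prefix class, but not the best dependence on the width. The reduction in Theorem 7.2 uses one row per gate. A space bound polynomial in $\log k+\log n$ would therefore place all of P in polylogarithmic space. I do not know whether the factor $k+1$ in Theorem 6.2 can be made sublinear.

The question bears on Lampert's proposal to keep the number of conjunct multiplications small, since $k$ conjoined copies of an expression $\forall x\forall x'\exists y\,A$ have the dependencies of $H_k$. It remains to be examined whether the width also governs the cost of unifying many pairs of literals simultaneously, as proofs for formulae with $\vee$ require.

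## References

Auger, I. E. & Krishnamoorthy, M. S. (1985): "A parallel algorithm for the monadic unification problem", *BIT* 25, 302–306.

Börger, E., Grädel, E. & Gurevich, Y. (2001): *The Classical Decision Problem*, Springer.

Chen, H., Madelaine, F. & Martin, B. (2015): "Quantified constraints and containment problems", *Logical Methods in Computer Science* 11(3).

Dwork, C., Kanellakis, P. C. & Mitchell, J. C. (1984): "On the sequential nature of unification", *Journal of Logic Programming* 1, 35–50.

Furst, M., Saxe, J. B. & Sipser, M. (1984): "Parity, circuits, and the polynomial-time hierarchy", *Mathematical Systems Theory* 17, 13–27.

Goldschlager, L. M. (1977): "The monotone and planar circuit value problems are log space complete for P", *SIGACT News* 9(2), 25–29.

Greenlaw, R., Hoover, H. J. & Ruzzo, W. L. (1995): *Limits to Parallel Computation*, Oxford University Press.

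Henkin, L. (1961): "Some remarks on infinitely long formulas", in: *Infinitistic Methods*, Pergamon, 167–183.

Immerman, N. (1987): "Languages that capture complexity classes", *SIAM Journal on Computing* 16, 760–778.

Jaakkola, R. & Kuusisto, A. (2020): "Algebraic classifications for fragments of first-order logic and beyond", arXiv:2005.01184.

Lampert, T. (2017): "A decision procedure for Herbrand formulae without skolemization", arXiv:1709.00191.

Miller, D. (1992): "Unification under a mixed prefix", *Journal of Symbolic Computation* 14, 321–358.

Paterson, M. S. & Wegman, M. N. (1978): "Linear unification", *Journal of Computer and System Sciences* 16, 158–167.

Reingold, O. (2008): "Undirected connectivity in log-space", *Journal of the ACM* 55(4), article 17.
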